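# Softmax Policy Gradient with Best-of-n Targets Can Cycle Stably: Classifying Value-Improved Policy Iteration with Steerable Actors and Coherent Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-improved actor-critics use two improvement operators, one to update the actor and one to form the critic's targets. The underlying dynamic programming scheme is known to converge in finite-horizon MDPs. We determine, for each fixed pair of operators, whether it solves all finite discounted MDPs. The classification covers state-wise actors that can be steered between full-support policies, such as softmax and natural policy gradient, together with coherent targets, such as best-of-$n$, Mean-Top-$k$ and expectiles.

There are exactly two mechanisms. If actor steps never lower the improved value, the iterates converge. If the pair accumulates no regret on closed loops and the critic takes one Bellman update per iteration, the errors vanish on average. Every other pair cycles forever on some MDP.

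Softmax policy gradient with best-of-$n$ targets has neither property, and its cycles can be made attracting. For every step size, every $n\ge2$ and every discount close enough to one, it fails on an open set of three-action MDPs. This happens with tabular representations, exact synchronous one-step backups and the standard initialization.

## 1 Introduction

Reinforcement learning methods perform improvement in one of two places. Actor-critic methods improve an explicit policy and let the critic evaluate it. Value-based methods build the improvement into the Bellman update. Oren et al. (2024) propose to do both. An operator $\mathcal I_1$ updates the actor. A second operator $\mathcal I_2$ improves it once more before evaluation, for example by keeping the best of $n$ sampled actions.

They model this by Value-Improved Generalized Optimistic Policy Iteration (VI-GOPI). They prove convergence in finite-horizon MDPs for every *sufficient* $\mathcal I_1$ and every improvement operator $\mathcal I_2$, and leave open necessary and sufficient conditions in more general settings.

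Their proof is a backward induction, so it needs no relation between the two operators. With an infinite horizon, a state's value can feed back into itself, and the relation matters. The actor climbs the expected action value under its own policy, while the critic propagates the expected action value under a different one.

We prove two results.

1. **A classification (Theorem 1).** For steerable actors and coherent value operators, two properties of a *single state* decide whether a pair solves *all* finite discounted MDPs. They correspond to the two classical convergence arguments, monotone improvement and regret minimization. The main content is that there is no third mechanism.

2. **A stable failure (Theorem 2).** Softmax policy gradient, combined with the sampled argmax or Mean-Top-$k$ operator of Oren et al., has attracting cycles of suboptimal policies for discounts near one. These survive small changes to the MDP and the initialization, and small errors in every update. The same actor converges on every finite discounted MDP when value improvement is switched off.

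## 2 Background

A finite discounted MDP has states $\mathcal S$, actions $\mathcal A$, transition probabilities $P$, real rewards $r$ and discount $\gamma<1$. The action set is fixed throughout, with $|\mathcal A|\ge2$. We write $V^\pi$ for the value of a policy and $V^*,q^*$ for the optimal values. The set of full-support distributions on $\mathcal A$ is $\Delta^\circ$, and $e_a$ is the indicator vector of action $a$. A scalar added to a vector is added to each coordinate. Vector inequalities are coordinatewise, and $\|\cdot\|$ is the maximum norm unless stated otherwise.

### 2.1 Dynamic Programming

The Bellman operator of a policy $\mu$ is
$$(\mathcal T^\mu q)(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)\,\mu(s')\cdot q(s'),$$
abbreviated $\mathcal T^\mu q=r+\gamma\mathcal P^\mu q$. We study VI-GOPI with the same operators applied at every state.

**Algorithm 1** VI-GOPI (Oren et al., 2024).

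> Given $q_0$, a full-support policy $\pi_0$ and $k\ge1$, for $m=0,1,\dots$:
> 1. $\pi_{m+1}(s)\leftarrow\mathcal I_1(\pi_m(s),q_m(s))$ for all $s$
> 2. $\mu_m(s)\leftarrow\mathcal I_2(\pi_{m+1}(s),q_m(s))$ for all $s$
> 3. $q_{m+1}\leftarrow(\mathcal T^{\mu_m})^kq_m$

The *standard initialization* is $q_0=0$ with $\pi_0$ uniform.

### 2.2 Policy Gradient and Sampling-Based Operators

At one state, let $x\in\mathbb R^{\mathcal A}$ be the vector of action values, which we call the *signal*. Let $\pi=\operatorname{softmax}(\theta)$, with logits normalized to sum to zero. *Softmax policy gradient* $\mathcal I_{\rm pg}$, with uniform state weights and step size $\eta>0$, is
$$\theta(a)\leftarrow\theta(a)+\eta\,\pi(a)\,\big(x(a)-\pi\cdot x\big).$$
*Natural policy gradient* is $\mathcal I_{\rm npg}(\pi,x)(a)\propto\pi(a)e^{\eta x(a)}$.

For $1\le j<n$, draw $n$ independent actions from $\pi$. Keep the $j$ best according to $x$, breaking ties by sample order, and pick one of them uniformly. Let $\mathcal I_{j,n}(\pi,x)$ be the law of the result. This is Mean-Top-$k$ in expectation, with its parameter renamed $j$. The case $j=1$ is best-of-$n$.

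## 3 Dynamic Programming with Pairs of Improvement Operators

**Definition 1 (Steerable Actor).** *An operator $\mathcal I_1:\Delta^\circ\times\mathbb R^{\mathcal A}\to\Delta^\circ$ is a steerable actor if:*

- **(A1)** *It commutes with permutations of the actions, ignores constants added to $x$, and satisfies $\mathcal I_1(\pi,0)=\pi$.*
- **(A2)** *$\mathcal I_1(\pi,x)\cdot x\ge\pi\cdot x$. Moreover, if $x_m\to x$ and $\pi_{m+1}=\mathcal I_1(\pi_m,x_m)$, then $\pi_m\cdot x\to\max_ax(a)$.*
- **(A3)** *For all $\pi,\pi'\in\Delta^\circ$ and all $x$, some signal $z$ satisfies $\mathcal I_1(\mathcal I_1(\pi,z),x)=\pi'$. For fixed $\pi,\pi'$, it can be chosen bounded when $x$ ranges over a bounded set.*

Condition (A2) is the improvement and sufficiency requirement of Oren et al., restricted to full-support policies. Condition (A3) with $x=0$ says that any such policy can be reached from any other in one step.

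**Definition 2 (Coherent Value Operator).** *An operator $\mathcal I_2:\Delta^\circ\times\mathbb R^{\mathcal A}\to\Delta^\circ$ is coherent if:*

- **(V1)** *$\mathcal I_2(\pi,\lambda x+c)=\mathcal I_2(\pi,x)$ for $\lambda>0$ and $c\in\mathbb R$, and $\mathcal I_2(\pi,0)=\pi$.*
- **(V2)** *$\mathcal I_2(\pi,x)\cdot x\ge\mathcal I_2(\pi,y)\cdot x$ for all $x,y$.*
- **(V3)** *$\mathcal I_2(\pi,x)(a)\ge\varphi(\pi(a))$ for a fixed continuous $\varphi$ on $[0,1]$ that is positive on $(0,1]$ and has $\varphi(1)=1$.*

The operator $\mathcal I_{j,n}$ is coherent. Using the same samples on both sides gives (V2), and (V3) holds with $\varphi(p)=p^n$. The identity $\mathcal I_2(\pi,x)=\pi$ is also coherent and gives the ordinary actor-critic.

So is the policy implicit in $\tau$-expectile targets for $\tau\in[1/2,1)$ (Kostrikov et al., 2022). It reweights $\pi$ by $\tau$ above the expectile and by $1-\tau$ elsewhere, which maximizes the mean of $x$ over all weights in $[1-\tau,\tau]$.

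The *improved value* is
$$G(\pi,x)=\mathcal I_2(\pi,x)\cdot x.$$
By (V1) and (V2), $G(\pi,x)\ge\pi\cdot x$ and $G(\pi,\lambda x+c)=\lambda G(\pi,x)+c$ for $\lambda\ge0$.

A *walk* is a finite sequence of actor steps $\pi_t=\mathcal I_1(\pi_{t-1},x_t)$ with arbitrary signals. The *advantage vector* of step $t$ is
$$A_t=x_t-G(\pi_t,x_t).$$
A *loop* is a walk that ends at its initial policy. Its *total* is $\sum_tA_t$, whose coordinate $a$ is the regret of the improved policies against action $a$.

**Definition 3 (Monotone and Regret-Free Pairs).** *The pair $(\mathcal I_1,\mathcal I_2)$ is monotone if $G(\mathcal I_1(\pi,x),x)\ge G(\pi,x)$ for all $\pi,x$. It is regret-free if every loop has total at most $0$.*

Without value improvement, monotonicity is just the first part of (A2). It becomes a separate requirement only when there are two operators.

## 4 Classifying Value-Improved Generalized Optimistic Policy Iteration

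**Theorem 1 (Classification).** *Let $\mathcal I_1$ be a steerable actor, $\mathcal I_2$ a coherent value operator and $k\ge1$. Write $\mathrm{err}_m=\|q_m-q^*\|+\|V^{\pi_m}-V^*\|$.*

*(a) If the pair is monotone, then $\mathrm{err}_m\to0$ on every finite discounted MDP, from every $q_0$ and every full-support $\pi_0$.*

*(b) If the pair is regret-free and $k=1$, then $\frac1N\sum_{m<N}\mathrm{err}_m\to0$ in the same generality.*

*(c) In all other cases there is $\gamma_0<1$ such that, for every $\gamma\in(\gamma_0,1)$, some finite MDP with discount $\gamma$ has the following property. The run from the standard initialization is periodic from iteration 3 onward, $q_m$ does not converge, and every $\pi_m$ is suboptimal.*

In particular, for $k\ge2$ such a pair converges on all finite discounted MDPs if and only if it is monotone.

Parts (a) and (b) adapt classical arguments. For (c), view the values of a state over one period as a vector. Say that a loop *beats* a zero-sum sequence of weights $w$ if $\sum_tw_tA_t<0$. A state running that loop can produce a large oscillation in direction $w$ from inputs whose oscillations are all strictly smaller. If every $w$ can be beaten, finitely many states can supply each other's inputs despite discounting.

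For $k=1$, monotonicity prevents beating $(1,-1,0,\dots,0)$. Being regret-free prevents beating $(1,0,\dots,0)$ minus its mean. The key lemma shows that when neither property holds, every nonzero $w$ of sufficiently long period can be beaten. The proofs are in Appendices A.1–A.4.

## 5 Value-Improved Policy Gradient

**Proposition 1.** *For every $\eta>0$, $\mathcal I_{\rm pg}$ is a steerable actor. If $|\mathcal A|=3$ and $1\le j<n$, the pair $(\mathcal I_{\rm pg},\mathcal I_{j,n})$ is neither monotone nor regret-free.*

Theorem 1 therefore gives cycles for every $k$. An unstable cycle would be destroyed by noise, so we prove more in the one-step case.

**Theorem 2 (Stable Cycles).** *Let $|\mathcal A|=3$ and $k=1$. Let $\mathcal I_1=\mathcal I_{\rm pg}$ with any $\eta>0$, and $\mathcal I_2=\mathcal I_{j,n}$ with any $1\le j<n$. For every $\gamma$ close enough to one, the MDP in Theorem 1(c) can be chosen so that its run $(q_m)$ has two further properties.*

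*(i) The values of every run whose initial values and logits are close enough to zero approach $q_m$ exponentially fast.*

*(ii) For every $\varepsilon>0$ there is $\delta>0$ with the following property. Perturb the initial values and logits, and the result of every update to them, arbitrarily by at most $\delta$. Then the values stay within $\varepsilon$ of $q_m$ forever, and the suboptimality of the policies stays bounded away from zero.*

The iterates are bounded, so small changes to the rewards and transition probabilities are perturbations of type (ii). Hence the algorithm fails on an open set of MDPs. The same applies to a critic step size close to one. Sampled updates are also covered: with independent batches of size $C\log(m+2)$, Hoeffding's inequality and a union bound give failure with probability tending to one as $C\to\infty$.

The proof builds a network of states that reproduces a periodic input and whose periodic response has zero derivative there. It then closes the network into a slow feedback loop. See Appendices A.5 and A.6.

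## 6 Examples

All four combinations of the two properties occur.

| Actor | Value operator | Monotone | Regret-free | Solves all MDPs |
|---|---|---|---|---|
| $\mathcal I_{\rm npg}$ | $\mathcal I_{j,n}$ | yes | yes | for every $k$ |
| $\mathcal I_{\rm pg}$, three actions | identity | yes | no | for every $k$ |
| $\mathcal I_{\rm npg}$, two actions | $\mathcal I_\beta$ below | no | yes | only for $k=1$, on average |
| $\mathcal I_{\rm pg}$, three actions | $\mathcal I_{j,n}$ | no | no | for no $k$ |

Natural policy gradient adds $\eta x$ to the logits, from which (A1)–(A3) follow. For $\pi'=\mathcal I_{\rm npg}(\pi,x)$,
$$\eta\,(x(a)-\pi'\cdot x)=\log\frac{\pi'(a)}{\pi(a)}-\mathrm{KL}(\pi'\,\|\,\pi).$$
The logarithms cancel around a loop, so this actor is regret-free with every coherent operator. The law of $x$ under $\pi'$ stochastically dominates its law under $\pi$, which gives monotonicity with $\mathcal I_{j,n}$. Replacing softmax policy gradient by natural policy gradient thus removes the failure in Theorem 2.

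The operator $\mathcal I_\beta$ is greedier when the actor is less certain. It returns $(1-\beta)\pi+\beta g$, where $\beta=\frac32\min_a\pi(a)$ and $g$ is $\pi$ conditioned on the maximizers of $x$. It is coherent, with $\varphi(p)=p(1-\frac32\min(p,1-p))$. For $x=(1,0)$ and $\pi=(1-p,p)$ with $p\le\frac12$, we have $G=1-p+\frac32p^2$. A step from the uniform policy with a small positive multiple of $x$ therefore lowers $G$. For this pair, a second Bellman update destroys the guarantee.

### 6.1 Limitations

The results concern tabular, synchronous updates and finite action sets. They do not cover small critic step sizes or the continuous-action algorithms VI-TD3 and VI-DDPG. The constructed MDPs depend on the operators, including $\eta$, and we give no useful bounds on their size or on the suboptimality gap.

Part (b) of Theorem 1 gives average convergence only. Stability of the cycles is proved only for the pairs in Theorem 2. The classification excludes actors that reach the boundary of the simplex, and scale-dependent targets such as fixed-temperature Boltzmann backups.

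## 7 Related Work

**Dynamic Programming & Convergence.** The analysis of Oren et al. (2024), including its NeurIPS 2025 revision and its use in Oren et al. (2026), is for finite horizons. The residual argument in Theorem 1(a) comes from modified policy iteration (Puterman & Shin, 1978; Scherrer et al., 2015). Liu et al. (2025) prove convergence for mirror descent actors with an ordinary one-step critic. Ghasemipour et al. (2021) show that the best-of-$n$ backup is a contraction for a fixed proposal policy.

**Connections to Online Learning.** Theorem 1(b) follows the idea of running a no-regret learner at each state (Even-Dar et al., 2009; Kash et al., 2020). These works give sufficient conditions. Hennes et al. (2020) point out that the extra factor $\pi(a)$ makes softmax policy gradient adapt poorly to changing payoffs. Its improvement property for all step sizes appears in Liu et al. (2024). Our proof of its sufficiency uses conservation of the sum of the logits, as do Agarwal et al. (2021).

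**Counterexamples and Techniques.** Known tabular failures use asynchronous updates (Williams & Baird, 1993), nonuniform Monte Carlo updates (Chen, 2026; Oliviers & Vinnicombe, 2026), or backups that are not non-expansions (Asadi & Littman, 2017). None of these is present here. Efroni et al. (2018) show that soft updates toward multi-step greedy policies can lose monotonicity.

Our temporal weights are analogous to the multipliers of absolute stability theory (Zames & Falb, 1968). The geometric step in Lemma 2 is familiar from approachability (Blackwell, 1956). The term *coherent* is borrowed from risk measures (Artzner et al., 1999).

## 8 Conclusions

In discounted MDPs, the two operators of a value-improved actor-critic cannot be chosen independently. For steerable actors and coherent targets, a guarantee on all MDPs requires either monotonicity of the improved value, or freedom from regret together with a one-step critic. Softmax policy gradient with sampled greedy targets satisfies neither, and can fail stably. Whether a similar classification holds for small critic step sizes remains open.

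## A Proofs

The iterates satisfy $\|q_m\|\le\max(\|q_0\|,\|r\|/(1-\gamma))$. We also use the standard bound
$$\|V^*-V^\pi\|\le\|V^*-\pi\cdot q^*\|/(1-\gamma).\tag{1}$$

### A.1 Proof for Theorem 1(a)

Monotonicity and (V2) give, at every state,
$$\mu_{m+1}\cdot q_{m+1}=G(\pi_{m+2},q_{m+1})\ge G(\pi_{m+1},q_{m+1})\ge\mu_m\cdot q_{m+1}.$$
Hence the residuals $b_m=q_m-\mathcal T^{\mu_m}q_m$ satisfy
$$b_{m+1}\le q_{m+1}-\mathcal T^{\mu_m}q_{m+1}=(\gamma\mathcal P^{\mu_m})^kb_m.$$
It follows that $b_m\le\gamma^{km}\|b_0\|$, and so
$$q_m-q_{m+1}=\sum_{i<k}(\gamma\mathcal P^{\mu_m})^ib_m\le\frac{\gamma^{km}\|b_0\|}{1-\gamma}.$$
A bounded sequence with summable decreases converges, so $q_m\to q$ for some $q$.

By (A2), $\pi_m\cdot q\to\max_aq$. Since $\mu_m\cdot q_m\ge\pi_{m+1}\cdot q_m$, any limit point $\mu$ of $(\mu_m)$ is greedy for $q$. It also satisfies $q=(\mathcal T^\mu)^kq$, so $q=\mathcal T^\mu q$. Thus $q=q^*$, and (1) finishes the proof. ∎

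### A.2 Proof for Theorem 1(b)

**Step 1: from loops to arbitrary signals.** We claim that every infinite walk with bounded signals satisfies
$$\limsup_{N\to\infty}\frac1N\sum_{t=1}^NA_t(a)\le0\quad\text{for all }a.\tag{2}$$
Fix $a$ and $\varepsilon>0$, and choose $u\in\Delta^\circ$ with $\varphi(u(a))\ge1-\varepsilon$. By (A3), we can close the first $N$ steps into a loop. Prepend a fixed step from $u$ to $\pi_0$, with advantage vector $A_0$. Append a step from $\pi_N$ to $u$, with some signal $z$.

Let $\nu=\mathcal I_2(u,z)$. The last advantage vector is $z-\nu\cdot z$, which is orthogonal to $\nu$ however large $z$ is. The total of the loop is at most zero, so $\nu\cdot\sum_{t=1}^NA_t\le\|A_0\|$. Since $\nu(a)\ge1-\varepsilon$ by (V3),
$$\sum_{t=1}^NA_t(a)\le\|A_0\|+2\varepsilon N\sup_{t\ge1}\|A_t\|.$$
This proves (2).

**Step 2: values and policies.** Put $d_m=V^*-\mu_m\cdot q_m$. For an optimal action $a$ at $s$ and $m\ge1$,
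$$d_m(s)=\gamma\sum_{s'}P(s'|s,a)\,d_{m-1}(s')+\big[q_m(s,a)-G(\pi_{m+1}(s),q_m(s))\big].$$
By (2), the number $\bar d=\max_s\limsup_N\frac1N\sum_{m<N}d_m(s)$ satisfies $\bar d\le\gamma\bar d$. Hence $\bar d\le0$.

By induction, $q_m\le q^*+\gamma^m\|q_0-q^*\|$, so $d_m\ge-o(1)$. Therefore $\|d_m\|$ tends to zero on average. The same follows for $\|q_m-q^*\|$ and for $\|V^*-\mu_m\cdot q^*\|$. By (V3), the probability that $\pi_{m+1}$ gives to any suboptimal action tends to zero on average. Now apply (1). ∎

### A.3 Beating Temporal Weights

Fix a period of $T$ iterations, and index its Bellman updates by *slots* $t\in\mathbb Z_{kT}$. Iteration $m$ consists of the slots $km,\dots,km+k-1$. The first of these is its *decision slot*.

A *pattern* consists of a loop occupying the decision slots, together with arbitrary signals in the other slots. Let $x_t$ be the signal in slot $t$. Put $\mu_t=\mathcal I_2(\pi,x)$, where $x$ is the signal and $\pi$ the policy reached in the decision slot of the same iteration. Define $A_t=x_t-\mu_t\cdot x_t$. For $k=1$, a pattern is just a loop of length $T$.

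Let $E=\{w\in\mathbb R^{kT}:\sum_tw_t=0\}$. A pattern *beats* $w$ if $\sum_tw_tA_t<0$. An *idle* step has signal zero. It leaves the policy unchanged and has advantage vector zero. Unspecified slots below have signal zero.

**Lemma 1.** *In case (c) of Theorem 1, for all large $T$, every nonzero $w\in E$ has a cyclic shift that some pattern beats. If $k=1$, no shift is needed. In that case the pattern can also be required to contain any loop $Z$ fixed before $T$, interrupted only by idle steps.*

*Proof.* Write $g(\pi,y)=G(\pi,y)-G(\mathcal I_1(\pi,y),y)$. The pair is not monotone, so $g$ takes a positive value. It also takes a negative value. Indeed, $G(\pi,e_1)<1$ by (V3), while repeated steps with signal $e_1$ drive $G$ to $1$ by (A2). Fix one witness $(\pi,y)$ of each sign, both with $|g|\ge g_0>0$.

**The case $k=1$.** We need three preparations.

*A loop with negative total.* Let $u$ be uniform and $\pi=\mathcal I_1(u,e_1)$. Then $\pi(1)>u(1)$, since otherwise improvement and symmetry give $\pi=u$, contradicting sufficiency. Return from $\pi$ to $u$ with a signal $z$, and concatenate the images of this loop under all permutations of the actions. As $G$ is at least the mean, each coordinate of the total is at most
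$$|\mathcal A|!\,\big[(u(1)-\pi(1))+(u\cdot z-u\cdot z)\big]<0.$$
Repeat this loop often enough and attach $Z$ by two connecting steps. We obtain a loop $W_-$ that contains $Z$ and has negative total.

*A loop with regret.* Fix a loop $W_+$ whose total $\rho$ has $\rho(a^*)>0$ for some $a^*$. Put $y^\circ=L(e_{a^*}-1)$. Choose $L$ large, and then $\pi^\circ\in\Delta^\circ$ close to $e_{a^*}$, so that
$$D:=y^\circ-G(\pi^\circ,y^\circ)\le y^\circ+L(1-\pi^\circ(a^*))<\rho.$$

*Nearly equal weights.* Let $N\ge1$ and $\varepsilon>0$. If $\delta$ is small, every nonnegative vector with sum $1$ and entries at most $\delta$ has $N$ entries in some interval $[h,(1+\varepsilon)h]$ with $h>0$. Otherwise, grouping the entries into geometric intervals bounds their sum by $N\delta(1+\varepsilon)/\varepsilon<1$.

Normalize $w$ so that its positive and negative parts each have sum $1$. The thresholds $\delta_1\ge\delta_2>0$ chosen below do not depend on $T$ or $w$.

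*Case 1: all positive weights are at most $\delta_1$.* Place the steps of $W_-$ in cyclic order on slots with weights in $[h,(1+\varepsilon)h]$. Then
$$\sum_tw_tA_t\le h\Big(\sum_{W_-}A_t+\varepsilon\sum_{W_-}\|A_t\|\Big)<0$$
for small $\varepsilon$. This choice of $\varepsilon$ and the length of $W_-$ determine $\delta_1$.

*Case 2: some $w_i>\delta_1$, and all negative weights are at least $-\delta_2$.* Form a loop from $\pi^\circ$ as follows:

- connect to $Z$ and traverse it;
- connect to $W_+$ and traverse it $K$ times;
- take a preparatory step from (A3);
- return to $\pi^\circ$ with signal $\lambda y^\circ$, where $\lambda\in(0,1]$.

The steps of $Z$, the two connections and the preparatory step have $\sum\|A_t\|\le c$, with $c$ independent of $K$ and $\lambda$.

Place the last step in slot $i$. Place the others in cyclic order on slots with $-w_t\in[h,(1+\varepsilon)h]$, where $\varepsilon\le1$. With $\lambda=Kh/w_i$,
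$$\sum_tw_tA_t\le h\Big(K(D-\rho)+\varepsilon K\sum_{W_+}\|A_t\|+2c\Big).$$
This is negative for $\varepsilon$ small and $K$ large. Finally choose $\delta_2\le\delta_1/K$ small enough for the required slots to exist. This also ensures $\lambda\le1$.

*Case 3: some weight exceeds $\delta_1$ and another is below $-\delta_2$.* Name these two slots $i,i'$ so that the forward distance from $i$ to $i'$ is at most $T/2$. Take the witness $(\pi,y)$ with $w_{i'}\,g(\pi,y)<0$, and put $\lambda=-w_{i'}/w_i\in(0,1/\delta_2]$.

Arrive at $\pi$ in slot $i$ with signal $\lambda y$. Idle until slot $i'$, and apply $y$ there. These two steps contribute
$$w_i\lambda\big(y-G(\pi,y)\big)+w_{i'}\big(y-G(\mathcal I_1(\pi,y),y)\big)=w_{i'}\,g(\pi,y)\le-\delta_2g_0.$$

Close the loop with a connection to $Z$, the loop $Z$, and a preparatory step. By (A3), these steps have $\sum\|A_t\|\le c'$, uniformly in $\lambda$. At most $4c'/(\delta_2g_0)$ slots have $|w_t|>\delta_2g_0/(2c')$. For large $T$, the closing steps therefore fit into the remaining slots of the long arc from $i'$ to $i$. There they contribute at most $\delta_2g_0/2$.

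**The case $k\ge2$.** Let $T\ge8$. For either witness $(\pi,y)$, condition (A3) gives a three-step loop with signals $z,y,y$ whose second step arrives at $\pi$. The improved policies $\mu,\mu'$ at the two $y$-steps satisfy $(\mu-\mu')\cdot y=g(\pi,y)$.

Suppose that slots $i,i'$ lie in different iterations, with forward distance at most $kT/2$. We can place the two $y$-steps in those iterations and the $z$-step in the remaining arc.

If $w$ has exactly two nonzero entries, take them as $i,i'$ and shift so that $i'$ is a decision slot. Use signal $y$ in both slots. The weighted sum is $w_{i'}\,g(\pi,y)$, which is negative for one of the witnesses.

Otherwise, we claim that after a shift two nonzero entries lie in non-decision slots of different iterations.

- For $k=2$, choose two of equal parity and shift them to odd slots.
- For $k\ge3$, choose two at positions $i$ and $i'=i+d$ with $2\le d\le kT/2$. If $d\not\equiv1\pmod k$, make $i+1$ a decision slot. Otherwise make $i+2$ one.

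Signals in these slots do not affect the actor. Set $x_i=-\Lambda y/w_i$ and $x_{i'}=\Lambda y/w_{i'}$. They contribute $\Lambda g(\pi,y)$. With the negative witness and $\Lambda$ large, this outweighs the three decision slots. ∎

### A.4 Proof for Theorem 1(c)

Write $A(a)=(A_t(a))_t$, and let $\hat A(a)\in E$ be this sequence minus its mean.

**Lemma 2.** *Suppose that every Euclidean unit vector $w\in E$ has a shift beaten by a pattern from a given family. Then there are $c>0$ and $R_0>c$ such that, for each $w$, a shift $\tilde w$ and a pattern from the family satisfy*
$$\|R\tilde w+\hat A(a)\|_2\le R-c/2\quad\text{for all }a\text{ and all }R\ge R_0.$$
*If no shifts are needed in the hypothesis, we can take $\tilde w=w$.*

*Proof.* Being beaten is an open condition. By compactness, finitely many shifts and patterns suffice, with uniform bounds $\langle\tilde w,\hat A(a)\rangle\le-c$ and $\|\hat A(a)\|_2\le C$. For $R\ge C^2/c$, the squared norm is at most $R^2-2Rc+C^2\le(R-c/2)^2$. ∎

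Call a state *passive* if all its actions have the same reward and transitions, and *active* otherwise. A *terminal* state is absorbing with reward zero. Let $q^{(t)}$ be the table after $t$ Bellman updates, and put $v^{(t)}=\mu_{\lfloor t/k\rfloor}\cdot q^{(t)}$. Then $q^{(t+1)}=r+\gamma Pv^{(t)}$.

**Step 1: a periodic run.** Apply Lemmas 1 and 2, and fix $R\ge R_0$. Choose a finite set $\mathcal W$ of unit vectors whose convex hull contains the ball of radius $1-c/(4R)$ in $E$. For $w\in\mathcal W$, let $\tilde w$ and $A^w$ come from Lemma 2. Then
$$R\tilde w+\hat A^w(a)=\sum_{u\in\mathcal W}\lambda_{w,a,u}\,Ru,\qquad\lambda_{w,a,u}\ge0,\qquad\sum_u\lambda_{w,a,u}=\beta:=\frac{R-c/2}{R-c/4}.\tag{3}$$
Note that $\beta<1$. Take any $\gamma<1$ with $\gamma^{kT}>\beta$.

For each $w$, create a state $(w,0)$ and passive states $(w,\tau)$ for $1\le\tau<kT$. State $(w,\tau)$ moves to $(w,\tau-1)$ with reward zero. Choose $\tau_u\in\{0,\dots,kT-1\}$ with $u_t=\tilde u_{t-\tau_u-1}$.

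At $(w,0)$, action $a$ earns the mean of $A^w(a)$. It moves to $(u,\tau_u)$ with probability $\lambda_{w,a,u}\gamma^{-\tau_u-1}$. These probabilities sum to less than one, and the remaining mass goes to a terminal state.

There is then a periodic run with
$$v^{(t)}(w,\tau)=\gamma^\tau R\tilde w_{t-\tau},\qquad q^{(t)}((w,0),a)=R\tilde w_t+A^w_t(a).$$
Indeed, (3) shows that these state values produce these action values. The action values differ from the signals of the pattern only by a constant in each slot. So both operators follow the pattern, by (A1) and (V1). Finally, $\mu_t\cdot A^w_t=0$ returns the stated state values.

**Step 2: the standard initialization.** Carry out Step 1 with a slightly smaller discount $\gamma'$. Realize it at discount $\gamma$ by terminating every transition with probability $1-\gamma'/\gamma$. Call the periodic run $(\bar\pi_m,\bar q_m)$.

Reroute the termination mass of each pair $(s,a)$ through its own chain of $3k$ passive states, with rewards $r_0,\dots,r_{3k-1}$. Starting from zero, the value at the head of this chain after $t$ updates is
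$$h_t=\sum_{i<\min(t,3k)}\gamma^ir_i.$$
We can thus prescribe $h_{2k-1}$ and $h_{3k-1}$ freely and make every other $h_t$ zero.

The first choice sets $q_2(s,a)$ arbitrarily. By (A3), we use it to obtain $\pi_3=\bar\pi_3$. The second choice gives $q_3=\bar q_3$. From then on the chains contribute zero, and the run is periodic.

**Step 3: suboptimality.** Suppose that some full-support policy is optimal. Then all actions are optimal everywhere, so every $\mathcal T^\mu$ contracts toward $q^*$. This contradicts the nonconstant periodic sequence $v^{(t)}(w,0)$. Hence every $\pi_m$ is suboptimal.

If $q_m$ converged, the last paragraph of A.1 would give $V^{\pi_m}\to V^*$. This is impossible for an eventually periodic sequence of suboptimal policies. ∎

### A.5 Proof for Proposition 1

**Improvement.** Condition (A1) is immediate. Put $D_a=x(a)-\pi\cdot x$. Then
$$F(\pi):=\mathcal I_{\rm pg}(\pi,x)\cdot x-\pi\cdot x=\frac{\sum_a\pi(a)D_a\,(e^{\eta\pi(a)D_a}-1)}{\sum_a\pi(a)e^{\eta\pi(a)D_a}}\ge0.$$
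The update and $F$ extend continuously to the closed simplex. Moreover, $F(\pi)>0$ unless $x$ is constant on the support of $\pi$.

**Sufficiency.** Let $x_m\to x$. Then $\pi_{m+1}\cdot x=\pi_m\cdot x+F(\pi_m)+o(1)$.

Suppose that $\pi_m\cdot x$ does not converge. Choose $\alpha<\beta$ strictly between its lower and upper limits, with no entry of $x$ in $[\alpha,\beta]$. By compactness, $F$ is bounded away from zero where $\pi\cdot x\in[\alpha,\beta]$. So for large $m$, $\pi_m\cdot x\ge\alpha$ implies $\pi_{m+1}\cdot x\ge\alpha$, a contradiction.

Suppose next that the limit is below $x(a)=\max x$. For large $m$, the increments $d_m=\theta_{m+1}-\theta_m$ satisfy $d_m(a)\ge c\,\pi_m(a)$ and $|d_m(b)|\le C\pi_m(b)$ for all $b$, with constants $c,C>0$.

Let $\Psi_m=\sum_b\max(\theta_m(b),0)$ and $S=\{b:\theta_{m+1}(b)>0\}$. For $b\notin S$ we have $\theta_m(b)\le C$, and so $\pi_m(b)\le\pi_m(a)e^{C-\theta_m(a)}$. Since the increments sum to zero,
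$$\Psi_{m+1}-\Psi_m\le\sum_{b\in S}d_m(b)=-\sum_{b\notin S}d_m(b)\le C'd_m(a)e^{-\theta_m(a)}.$$
The right side is summable, because $\theta_m(a)$ increases with bounded increments. So all logits are bounded above, and $\pi_m(a)$ is bounded away from zero. But then $\theta_m(a)\to\infty$, a contradiction.

**Steerability.** Any zero-sum logit increment $d$ is produced by the signal
$$z(a)=d(a)/(\eta\pi(a)).\tag{4}$$
For a fixed signal $x$, the logit update is the identity plus a continuous map bounded by $2\eta\|x\|$. By Brouwer's theorem, each target has a preimage within that distance. Moving to this preimage by (4) proves (A3).

**Failure of monotonicity.** Take $x=(1,0,-3)$ and $\pi=(\varepsilon,1-2\varepsilon,\varepsilon)$. Then $G(\pi,x)=\psi(\pi(1))-3\chi(\pi(3))$, where, for $X\sim\mathrm{Bin}(n,p)$,
$$\psi(p)=\mathbb E\min(X,j)/j,\qquad\chi(p)=\mathbb E\max(X-n+j,0)/j.$$
Here $\psi'(0)=n/j$, and $\chi'(p)=O(p)$ because $j<n$.

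The gradient direction in the logits is $\varepsilon(1,2,-3)+O(\varepsilon^2)$. Along it, $\pi(1)$ has derivative $-\varepsilon^2+O(\varepsilon^3)$ and $\pi(3)$ has derivative $O(\varepsilon^2)$. Hence $G(\cdot,x)$ has derivative $-(n/j)\varepsilon^2+O(\varepsilon^3)$, which is negative for small $\varepsilon$. By homogeneity, the signal $\lambda x$ violates monotonicity for small $\lambda>0$.

**A loop with regret.** Starting from zero logits, use (4) to make these moves:

- $M$ increments $(0,1,-1)$, then one increment $(1,0,-1)$;
- $M$ increments $(0,-1,1)$, then one increment $(-1,0,1)$.

At each step from $\pi$ to $\pi'$, the improved policy is at most $n\pi'\le ne^2\pi$. Thus $|G|\le2ne^2/\eta$.

The signal for action 1 is nonzero only at the two single increments. It is at least $e^M/\eta$ at the first and at least $-3/\eta$ at the second. The regret against action 1 is therefore at least
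$$\big(e^M-3-2ne^2(2M+2)\big)/\eta,$$
which is positive for large $M$. The same bound holds for the identity operator. ∎

### A.6 Proof for Theorem 2

We first build an undiscounted system, and restore the discount in Step 6. Since $k=1$, we identify $E$ with the $T$-periodic sequences modulo constants. Let $\iota_t$ be the impulse at slot $t$.

The function $G$ is continuous. On signals with a fixed strict ranking, it equals $\mu(\pi)\cdot x$ for a polynomial map $\mu$. In particular, it is smooth away from ties.

**Step 1: a loop that forgets.** The *monodromy* of a loop is the derivative of its final logits with respect to its initial logits, with the signals held fixed. Call a loop *stable* if its signals have no ties and its monodromy has spectral radius below one.

Let $Z$ be the loop of logits
$$0\to(2,-1,-1)\to0\to(-2,1,1)\to0.$$
Its signals are $\sigma_1e_1,\dots,\sigma_4e_1$, where
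$$(\sigma_1,\dots,\sigma_4)=\tfrac2\eta\big(H(0),-H(3),-H(0),H(-3)\big),\qquad H(u)=2+\tfrac12e^u+2e^{-u}.$$
Every $\sigma_i$ is nonzero, and so is their sum.

At the uniform policy, a step with increment $d$ has derivative
$$\xi\mapsto\xi+d\odot\xi-\tfrac13\,d\cdot\xi$$
on zero-sum vectors, where $\odot$ is the coordinatewise product. So the first step of $Z$ annihilates $(0,1,-1)$, and the third annihilates $(2,-1,-1)$. All four derivatives preserve both of these lines, by the symmetry between actions 2 and 3. Thus $Z$ has monodromy zero.

Fix $T\ge8$ as in Lemma 1 for this $Z$. Idle steps have derivative equal to the identity. So every nonzero $w\in E$ is beaten by a loop whose monodromy has spectral radius zero. By the implicit function theorem, this loop persists when its signals are perturbed slightly to remove ties. Hence every nonzero $w$ is beaten by a stable loop.

**Step 2: devices.** A *device* is a finite acyclic network of undiscounted states, with a designated output state, in which all paths end at one input state. The values of the input state are prescribed. The device is *stable at* $z\in E$ if, under input $z$, it has a $T$-periodic run in which each active state follows a stable loop. We always fix one such run.

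Adding a constant to the input adds it to all values. Applying the implicit function theorem state by state therefore gives a smooth map $\Phi$, defined near $z$ in $E$, from periodic inputs to periodic outputs. Let $\mathcal J$ be the set of pairs $(\Phi(z),\Phi'(z))$ over all devices stable at $z$. It contains $(z,I)$, where $I$ is the identity.

Devices can be composed in series, delayed by passive states, and averaged by a random transition. Any unwanted delay can be padded to a multiple of $T$. In particular, $\mathcal J$ is convex.

Let $c\in E$ have entries of size at most $1/T$. A random delay with probabilities $1/T+c_\tau$ acts on $E$ as convolution with $c$. Similarly, the probabilities $\alpha\iota_0+(1-\alpha)/T$ implement multiplication by any $\alpha\in[-1/T,1]$. We will use two consequences.

- Every element of the linear span of $\mathcal J$ has all sufficiently small multiples in $\mathcal J$.
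- From the input $z=B\iota_0$, a passive device produces any $y\in E$ with $\|y\|\le B/T$, by convolution with $y/B$.

**Step 3: amplification.** *For all large $B$, every $y\in E$ is the output of a device stable at $B\iota_0$.*

Apply Lemma 2 to the family of stable loops. For large $B$, the attainable outputs include the Euclidean ball of radius $R_0$.

Suppose that they include the ball of radius $R-c/2$, where $R\ge R_0$. For a unit vector $w$, each $Rw+\hat A(a)$ is then attainable. Add a state whose action $a$ leads to a device producing it, and set the reward so that the action value is $Rw_t+A_t(a)$. This state follows the stable loop and has value $Rw_t$. By convexity, the ball of radius $R$ is attainable. Iterating proves the claim.

**Step 4: changing the derivative.** *For $z=B\iota_0$ with $B$ large, the span of $\mathcal J$ contains $(0,I)$.*

Place the steps of $Z$ at slots $0<t_1<t_2<t_3<t_4<T$, and idle elsewhere. The policy at slot 0 is uniform. Add $\varepsilon y_t$ to the signals, where each $y_t$ has distinct entries. Consider two versions that differ only in $y_0$: one ranks action 1 first and the other ranks it last.

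For small $\varepsilon>0$, each version gives a stable loop. Supplying its signals passively, as in Step 2, gives a device with one active state.

Let $\varepsilon\to0$. The two outputs have the same limit. So do the linearized responses of the two actors, which do not depend on rankings. At slots $t\ne0$, both versions use the same smooth branch of $G$. At slot 0 the signal tends to zero, so the derivative of $G$ with respect to the policy vanishes. The limiting output derivatives therefore differ only at slot 0, by
$$(\mu-\mu')\cdot\dot x_0.$$
Here $\mu,\mu'$ are the improved policies for the two rankings, and $\dot x_0$ is the variation of the signal at slot 0. Since $j<n$, we have $\mu(1)>\mu'(1)$.

For an input variation $\dot z\in E$, the limiting convolution gives
$$\dot x_0=\ell(\dot z)\,e_1/B,\qquad\ell(\dot z)=\sum_{i=1}^4\sigma_i\dot z_{-t_i}.$$
The span of $\mathcal J$ is finite-dimensional and hence closed. So it contains the pair $(0,\ \dot z\mapsto\ell(\dot z)\iota_0)$. Delays replace $\iota_0$ by any $\iota_t$.

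It remains to show that the functionals $\ell$ span the dual of $E$. Suppose that all of them vanish on $\dot z$. Varying $t_1$ alone shows that $\dot z_{-t}$ is constant for $1\le t\le T-4$. Varying $t_4$ alone shows the same for $4\le t\le T-1$. These ranges overlap, and the common value is zero because $\sum_i\sigma_i\ne0$. As $\dot z$ has mean zero, $\dot z=0$. Thus the span contains $(0,N)$ for every linear map $N$ on $E$.

**Step 5: a device with $\Phi(z)=z$ and $\Phi'(z)=0$.** Fix $B$ so large that Step 4 applies to $z=B\iota_0$ and Step 3 applies to $z/2$. For some $\kappa\in(0,1)$ we have $(0,-\kappa I)\in\mathcal J$. Therefore $\mathcal J$ contains both
$$(z/2,\ I/2)\qquad\text{and}\qquad(z/2,\ (1-\kappa)I/2).$$

Put $K=2T/\kappa$. Step 3 gives a device stable at $z/2$ with output $Kz$ and some derivative $D$. Composing shows that
$$J_0=(Kz,\ D/2)\qquad\text{and}\qquad J_1=(Kz,\ (1-\kappa)D/2)$$
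belong to $\mathcal J$. Scaling and averaging now cancel the unknown derivative:
$$\frac1{2T}\,J_1-\frac{1-\kappa}{2T}\,J_0=(z,0)\in\mathcal J.$$

**Step 6: closing the loop.** Make the input of this device the first state of a chain of $T$ passive states. The last state of the chain returns to the first with probability $1-\varepsilon$, and moves to the output state otherwise. The input and output values then satisfy
$$z_{t+T}=(1-\varepsilon)z_t+\varepsilon y_t+\text{const}.$$
Choose the reward that gives this constant so that the periodic run is preserved.

Consider the map that advances the system by one period, modulo a common constant added to all values. Its variables are the chain values $X\in E$ and the vector $\xi$ of the device's other values and active logits. For $\varepsilon=0$, its linearization is
$$X'=X,\qquad\xi'=F\xi+F_1X.$$
The device is acyclic, so $F$ is block triangular, with monodromies and zeros on the diagonal. We can thus choose a norm on $\xi$ in which $\|F\|<1$.

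Put $\zeta=\xi-(I-F)^{-1}F_1X$. When $\zeta=0$, the output variation is $\Phi'(z)X=0$ modulo constants. Hence, for small $\varepsilon$ and some constant $C$, the linearization satisfies
$$\|X'\|\le(1-\varepsilon)\|X\|+C\varepsilon\|\zeta\|,\qquad\|\zeta'\|\le\|F\|\,\|\zeta\|+C\varepsilon\big(\|X\|+\|\zeta\|\big).$$
For small $\varepsilon>0$, it contracts the norm $\|X\|+\sqrt\varepsilon\,\|\zeta\|$ by a factor of at most $1-\varepsilon/2$. Fix such an $\varepsilon$.

Now introduce a discount $\gamma'$. The period map is still defined modulo constants and depends smoothly on $\gamma'$. Its exponentially stable fixed point therefore persists for all $\gamma'$ close to one. The omitted constant is multiplied by $\gamma'^T<1$ in each period, plus a smooth function of the other variables. So the full system of state values and active logits has an exponentially stable, nonconstant periodic orbit.

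For any $\gamma$ close enough to one, choose such a $\gamma'<\gamma$. Apply Step 2 of A.4 to enter the orbit from the standard initialization. Step 3 of A.4 then gives the conclusions of Theorem 1(c).

**Step 7: perturbations.** Suppose that all errors are at most $\delta$. The values in the initialization chains and at the terminal state change by $O(\delta)$. Over the first three iterations, values and logits depend continuously on the errors.

After that, the action values at each originally passive state agree up to $O(\delta)$. Its backed-up value therefore has error $O(\delta)$ whatever its policy is. So the system of Step 6 runs with errors of size $O(\delta)$ per period. Its period map is a local contraction in a suitable norm, and the run stays arbitrarily close to the orbit when $\delta$ is small.

By Step 3 of A.4, some state has a suboptimal action. It must be one of the active states of Step 6, since the initialization chains have true value zero. The logits there stay close to a finite set, so that action keeps probability bounded away from zero. This proves (ii).

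If only the initialization is perturbed, the disturbances from the chains and the terminal state decay geometrically. The same contraction then gives (i). ∎
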